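# A Long Chase

Claude

*Autonomous unpublished manuscript*

## Lower Bounds for Conflict-Driven Search on Rationally Infeasible Integer Programs

**Abstract** We show that rounding inequalities during conflict analysis can turn a one-line contradiction into a very long search. For the calculus that Jovanović and de Moura use on bounded integer problems, we give two inequalities in $2k+1$ variables, ranging over $[-N,N]$, whose sum is $1\le 0$. For fixed $k$, refuting them takes $\Omega(N)$ steps under every strategy, and $\Omega(N^k)$ steps under every *regular* strategy, for example one that derives bounds only from inequalities with a single unfixed variable. When $k$ grows, the second bound is superpolynomial even for input written in unary. We also give exponential bounds on rationally infeasible 0-1 problems for two classes of pseudo-Boolean procedures.

## 1 Introduction

A conflict-driven SAT solver resolves only those clauses that take part in a conflict. This looks like a severe restriction, but it costs very little. Pipatsrisawat and Darwiche [17] and Atserias, Fichte and Thurley [1] showed that, with suitable decisions and restarts, such a solver matches any resolution refutation up to a polynomial factor. When a short refutation is missed, the heuristics are to blame.

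Jovanović and de Moura [14] carried conflict-driven search over to linear integer arithmetic. The difficulty is that the Fourier-Motzkin resolvent of two inequalities may fail to explain an integer conflict. Their calculus, CutSat, therefore first rounds the reason for a propagation into a *tight* inequality, in which the propagated variable has coefficient $\pm1$. Every conflict then has a linear explanation, and no linear program is ever solved. Their paper ends by proposing to add a Simplex check for rational feasibility.

Would that check add power, or only convenience? Similar pseudo-Boolean solvers are known from experiments to stall on problems that have no rational solution [8], and Simplex has been added to them for this reason [7]. Experiments cannot tell whether better heuristics would have sufficed.

To see what can go wrong, consider

$$2x+3y\le 0\ ,\qquad\qquad -2x-3y+1\le 0\ .$$

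These add up to $1\le0$. Suppose that the search has fixed $y$ at a lower bound of $0$. The first inequality propagates $x\le0$, with the tight justification $x+y\le0$. The second is now false, and resolution gives only $y\ge1$. The next conflicts give $y\ge3$, then $y\ge5$, and so on. The rounding keeps enough information to explain each conflict, but it destroys the cancellation that would finish the proof.

In this paper we show that no heuristic avoids this loss, and that the loss can be compounded across many variables. Our problems consist of $f\le0$ and $1-f\le0$, for a linear form $f$, with all variables in $[-N,N]$.

- If the coefficients of $f$ are at least $2$ and have greatest common divisor $1$, every refutation has length $\Omega(N)$, for fixed $f$ (Theorem 1). This is exponential in the size of the input.
- For each $k$ there is an $f$ in $2k+1$ variables for which every *regular* refutation has length $\Omega(N^k)$ (Theorem 2). This is the square root of the cost of enumerating all values of all variables but one. It gives a superpolynomial bound even for unary input (Corollary 1).

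Regularity is a triangularity condition on the inequalities that support the decisions. It holds, for example, if bounds are derived only from inequalities whose other variables are fixed. Both theorems concern the rules that [14] uses for bounded problems. They allow any variable order, any learning and forgetting, restarts, and even free access to all integer consequences of the tight inequalities found so far.

The proof of Theorem 2 assigns a prime to each variable. Divisibility forces the calculus to treat every variable before it can make an input inequality tight, either by eliminating it or by using a decision on it. If many decisions are used, the result cuts off few points. If few are used, it cuts off only points that have already lost most of their neighbors across the hyperplane. A count of edges shows that the second kind of step cannot do all the work.

We add two shorter arguments for 0-1 variables. One applies to procedures that divide both premises of a resolution step (Theorem 3). The other applies to any sound two-premise learning rule, provided that conflicts with the input are noticed at once and premises are supplied by the search (Theorem 4).

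Existing lower bounds for such solvers mostly come from two sources. On clausal input, conflict analysis collapses to resolution; Vinyals et al. [19] study this collapse, and Gocht, Nordström and Yehudayoff [11] separate division from saturation. Lower bounds for cutting planes [18,10] also apply. Neither source covers rationally infeasible problems, since these have short cutting-planes proofs, and the clausal ones are refuted by unit propagation. Slow progress through a large domain is familiar from Gomory's algorithm [13] and from bound propagation [3], and Jeroslow [12] gave trivial programs that defeat branch-and-bound. Theorem 1 is in that tradition. Bromberger, Sturm and Weidenbach [4] found and repaired failures of CutSat on unbounded problems. To our knowledge, no lower bound like Theorem 2 was known.

## 2 Preliminaries

An *inequality* $I$ has the form $p\le0$, where $p$ is a linear polynomial with integer coefficients. For an integer point $v$ we write $I(v)$ for $p(v)$, so $v$ violates $I$ when $I(v)>0$. The inequality is *tight* for $x$ if its coefficient on $x$ is $\pm1$.

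If $d>0$ divides all variable coefficients of $I$, then $I/d$ denotes the result of dividing by $d$ and rounding the constant up. At integer points,

$$(I/d)(v)=\lceil I(v)/d\rceil\ . \tag{1}$$

**Definition 1 (Opposed Pair)** Let $n\ge2$, let $a_1,\dots,a_n\ge2$ be integers with greatest common divisor $1$, and let $f=a_1x_1+\dots+a_nx_n$. The problem $C(f,N)$ consists of the bounds $-N\le x_j\le N$ and the two *main inequalities*

$$f\le0\ ,\qquad\qquad 1-f\le0\ .$$

We write $A=\max_j a_j$ and $L=2N+1$. The *box* is $B=\{-N,\dots,N\}^n$, and the *slab* is

$$V=\{v\in B : -A<f(v)\le A\}\ .$$

Every point of $B$ violates exactly one main inequality. On $V$, the value of that inequality is at most $A$.

A *crossing edge in direction $j$* is a pair $\{v,v+e_j\}\subseteq B$ with $f(v)\le0<f(v+e_j)$. Its endpoints lie in $V$ and violate different main inequalities. A point belongs to at most one crossing edge in each direction. We write $E$ for the set of crossing edges, and $c(t)$ for the number of $v\in B$ with $f(v)=t$.

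**Lemma 1** *(a) At most $L^{n-r}$ points of $B$ give prescribed values to $r$ linearly independent linear forms. (b) We have $c(0)\ge L^{n-1}/(2^{n-1}nA)$.*

*Proof* In (a), some $n-r$ coordinates determine the others. For (b), the form $f$ takes at most $nA(N+1)$ values on $\{0,\dots,N\}^n$. Some value is therefore taken at least $(N+1)^{n-1}/(nA)$ times. Subtracting one of these points from each of them gives as many zeros of $f$ in $B$, and $N+1\ge L/2$. ∎

## 3 The Transition System

We recall the calculus of [14, Sections 4.1 and 4.2], which is complete for bounded problems. The further rules of that paper, for unbounded variables and divisibility constraints, are not included.

### 3.1 Search and conflict analysis

A state consists of a set $C$ of inequalities and a consistent sequence $M$ of bounds, each strictly improving on the earlier ones. A variable is *fixed* if its lower and upper bounds agree. We write $\mathsf{lower}(p,M)$ for the minimum of $p$ under the bounds in $M$, and say that $p\le0$ is *false* in $M$ if this minimum is positive.

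A bound is either *decided* or *implied*. An implied bound on $x$ carries a *justification*, which is an inequality tight for $x$. If $x\ge b$ has the justification $-x+q\le0$, and $M'$ is the part of $M$ before this bound, then

$$b\le\mathsf{lower}(q,M')\ . \tag{2}$$

Upper bounds are symmetric [14, Definition 2 and Theorem 1]. The rules that matter for refutations act as follows.

- **Propagate** takes $J\in C$ that improves a bound on $x$ consistently, and appends this bound with the justification $\mathsf{tight}(J,x,M)$.
- **Decide** fixes an unfixed variable at its current lower or upper bound. That bound is an implied one, and we call its justification the *support* of the decision.
- **Conflict** takes a member of $C$ that is false in $M$ as the *conflicting inequality*.
- **Resolve** removes the last bound of $M$, an implied bound on some $y$ with justification $T$. If the coefficient $c$ of $y$ in the conflicting inequality is opposite in sign to that in $T$, it adds $|c|\,T$, eliminating $y$.
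- **Skip-Decision** removes a last decision that the conflict does not need.
- **Backjump** returns to a prefix $M'$ in which the conflicting inequality $J$ improves a bound on some $x$, and appends this bound with the justification $\mathsf{tight}(J,x,M')$.
- **Learn** adds the conflicting inequality to $C$, and **Forget** removes a redundant member of $C$.
- **Unsat** ends the derivation when the conflicting inequality is $b\le0$ for a constant $b>0$.

We also allow three more rules, which only strengthens the lower bounds.

- **Restart** cuts $M$ back to any prefix.
- **Normalize** divides the conflicting inequality by a common divisor of its variable coefficients.
- **Deduce** adds to $C$ any inequality that follows over the integers from the input bounds and the justifications computed so far.

A *refutation* is a derivation that ends with Unsat. Its *length* is the number of calls of $\mathsf{tight}$. All other steps are free.

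### 3.2 Deriving tight inequalities

Let $J$ have coefficient $\pm a$ on $x$, where $a>0$. The call $\mathsf{tight}(J,x,M)$ maintains an inequality

$$\pm ax+as+r\le0\ ,$$

starting from $J$ with $s=0$. It walks backwards through $M$ and takes steps of four kinds.

- *Consuming* moves a monomial of $r$ into $as$. Its coefficient must be divisible by $a$, and its variable must differ from $x$. The inequality does not change.
- *Eliminating* $y$ adds $|c|\,T$, where $c$ is the coefficient of $y$ in $r$, and $T$ justifies a bound on $y$ and has the opposite sign on $y$. This removes $y$ from $r$.
- *Padding* a decided variable $y$ adds $\lambda T$, where $T$ is the support of the decision and $0\le\lambda<a$ makes the coefficient of $y$ divisible by $a$. That monomial then moves into $as$.
- *Rounding* divides by $a$ and returns the result, once $r$ is constant.

In the terms of [14], eliminating covers Resolve-Implied, Decided-Lower-Neg and Decided-Upper-Pos, and padding covers Decided-Lower and Decided-Upper. We allow every choice among the applicable steps.

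### 3.3 Regular derivations

**Definition 2 (Regular)** List the decided variables of $M$ as $y_1,\dots,y_d$, in the order in which the implied bounds that support them occur in $M$. The sequence $M$ is *regular* if $y_j$ does not occur in the support of $y_i$ whenever $i<j$. A derivation is regular if it calls $\mathsf{tight}$ only on regular sequences.

The order may change from one call to the next, so regularity does not impose a static variable order.

**Lemma 2** *Each of the following conditions makes a derivation regular.*

1. *Propagate and Backjump derive a bound on $x$ only from inequalities whose other variables are fixed.*
2. *Only fixed variables are consumed.*
3. *The procedure $\mathsf{tight}$ is never called on a sequence in which one of its own justifications is false.*

*Proof* Under either of the first two conditions, the justification of a bound on $x$ contains only $x$ and variables fixed before that bound. Under the first, this follows by induction, since the call adds only justifications of variables that already occur in its inequality. Under the second, every variable of $s$ was consumed or padded, and so is fixed. If $i<j$, then $y_j$ is still unfixed when the supporting bound of $y_i$ is added. Hence it does not occur in the support of $y_i$.

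For the third condition, suppose that $i<j$ and $y_j$ occurs in the support of $y_i$. By symmetry, let this support be $-y_i+q\le0$, justifying $y_i\ge b$ after the prefix $M'$. Both bounds of $y_j$ improve strictly after $M'$, one by its supporting bound and the other by its decision. By (2),

$$\mathsf{lower}(q,M)>\mathsf{lower}(q,M')\ge b\ .$$

Since $y_i$ is fixed at $b$ in $M$, its support is false in $M$. ∎

The first condition is the propagation policy reported for the implementation in [14, Section 6], imposed here on Backjump as well. The second places no restriction on the search.

## 4 Surviving Points

Fix a derivation from $C(f,N)$. At any moment, a point of $B$ is *alive* if it satisfies all justifications computed so far, including those no longer in $M$. A call of $\mathsf{tight}$ *kills* the alive points that violate its result. A crossing edge is *intact* if both endpoints are alive. Initially every edge is intact.

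### 4.1 Lineages

**Definition 3 (Lineage)** A *lineage* is a sequence of inequalities $H_0,\dots,H_m$ in which $H_0$ is a main inequality, and each $H_t$ is either $H_{t-1}/d$ or $H_{t-1}+\lambda T$, for a positive integer $\lambda$ and a previously computed justification $T$.

By induction on the derivation, each member of $C$ and each conflicting inequality is of one of two kinds:

1. it is satisfied by all alive points; or
2. it ends a lineage made of Resolve and Normalize steps.

Indeed, the input bounds and the results of Deduce are of the first kind, the main inequalities are of the second, and Resolve and Normalize preserve both kinds. A lineage may run through many conflicts, because a learned inequality can become conflicting again.

A call $\mathsf{tight}(J,x,M)$ with $J$ of the first kind kills nothing. Otherwise its steps extend the lineage of $J$ to one that ends in the result of the call. We call this the *lineage of the call*.

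**Lemma 3** *Let $v\in B$ satisfy all justifications added in a lineage $H_0,\dots,H_m$. If $v$ violates $H_m$, then it violates every $H_t$, and every added justification $T$ has*

$$-H_0(v)<T(v)\le0\ .$$

*Proof* If $H_t(v)>0$, then $H_{t-1}(v)\ge H_t(v)$. For an addition this holds because $T(v)\le0$, and for a division it follows from (1). Going backwards, we get $0<H_t(v)\le H_0(v)$ for all $t$. For an addition, it follows that

$$T(v)\ge\lambda T(v)=H_t(v)-H_{t-1}(v)>-H_0(v)\ . \qquad∎$$

**Lemma 4** *At the end of a refutation, no crossing edge is intact.*

*Proof* Every point violates the final conflicting inequality. If this inequality is of the first kind, no point is alive. Otherwise, by Lemma 3, all alive points violate the same main inequality, which the two endpoints of a crossing edge never do. ∎

### 4.2 Arbitrary strategies

**Theorem 1 (Linear Lower Bound)** *Every refutation of an opposed pair $C(f,N)$ has length at least $N/(2^nnA^3)-1$.*

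*Proof* Consider a call that kills a point. Its lineage adds at least one justification $T$. Otherwise some $a_j\ge2$ would divide all coefficients of $f$.

The linear part of $T$ is independent of $f$, because $T$ has a coefficient $\pm1$, whereas any integer form parallel to $f$ is an integer multiple of $f$. On the points of $V$ that the call kills, $f$ takes at most $2A$ values and, by Lemma 3, $T$ takes at most $A$ values. By Lemma 1(a), there are at most $2A^2L^{n-2}$ such points.

The crossing edges $\{v,v+e_1\}$ with $f(v)=0$ are pairwise disjoint, and there are at least $c(0)-L^{n-2}$ of them. Each loses an endpoint by Lemma 4. By Lemma 1(b), the number of calls is at least

$$\frac{c(0)-L^{n-2}}{2A^2L^{n-2}}\ \ge\ \frac{L}{2^nnA^3}-1\ . \qquad∎$$

In particular, no strategy refutes the example of the introduction, over $[-N,N]^2$, in time polynomial in $\log N$.

## 5 A Strong Lower Bound

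Theorem 1 leaves open that the calculus might refute every rationally infeasible problem in pseudo-polynomial time. We now exclude this for regular derivations.

### 5.1 One prime for each variable

Let $k\ge1$ and $n=2k+1$. Let $q_1<\dots<q_n$ be the first $n$ primes, let $Q$ be their product, and define

$$f_k=a_1x_1+\dots+a_nx_n\ ,\qquad a_j=nQ+Q/q_j\ .$$

The prime $q_j$ divides every coefficient except $a_j$. The greatest common divisor of the coefficients is $1$, since it divides $a_1-a_2=Q/6$ and is divisible by no $q_j$. The coefficients are also nearly equal. We have $A=a_1=(n+\frac12)Q$, and

$$\frac{a_1+\dots+a_n}{2A}\ \ge\ \frac{n^2}{2n+1}\ >\ k+\frac14\ . \tag{3}$$

*Example 1* For $k=1$ we get $f_1=105x_1+100x_2+96x_3$. Resolving on $x_1$ and $x_2$, however often and with whatever justifications, changes the coefficients only by multiples of $5$. It never makes the inequality tight for $x_1$ or $x_2$, and never makes the coefficient of $x_3$ divisible by either of theirs.

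A step of a lineage *touches* $x_j$ if it is a Resolve, eliminating or padding step for $x_j$, with a positive multiplier. For a call $\mathsf{tight}(J,x,M)$ that has a lineage, the *padding set* $P$ consists of the variables other than $x$ that are first touched by a padding step. These variables are all decided in $M$.

**Lemma 5** *Consider the lineage of a call $\mathsf{tight}(J,x,M)$ in a derivation from $C(f_k,N)$. For each variable $x_j\notin P\cup\{x\}$, some member of the lineage does not contain $x_j$.*

*Proof* We claim that, until $x_j$ is first touched, $q_j$ divides the coefficient of every variable except $x_j$, and does not divide the coefficient of $x_j$. This holds for $H_0$.

A Resolve step for $x_i$, with $i\ne j$, has the absolute coefficient of $x_i$ as its multiplier. This is a multiple of $q_j$, so the step changes nothing modulo $q_j$. A Normalize step divides by a divisor of the coefficient of $x_j$, which is prime to $q_j$. Both steps preserve the claim.

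If $x_j$ is still untouched when the call begins, then $q_j$ divides the absolute coefficient $a$ of $x$ in $J$. During the call, the multiplier of a step for $x_i$ is congruent modulo $a$, up to sign, to the coefficient of $x_i$ in the whole inequality. For $i\ne j$, it is again a multiple of $q_j$. This proves the claim.

At the rounding step all coefficients are divisible by $a$, so $x_j$ must be touched before then. Since $x_j\notin P$, the first touch is a Resolve step or an eliminating step. A Resolve step removes $x_j$. An eliminating step removes it from $r$. It does not occur in $s$ at that point, because by the claim its coefficient has never been divisible by $a$ during the call. In both cases, the resulting inequality does not contain $x_j$. ∎

### 5.2 Light and heavy calls

A call with a lineage is *light* if $|P|\le k-1$, and *heavy* otherwise. A light call may kill many points, but each of them destroys few edges.

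**Lemma 6** *A point killed by a light call belongs to at most $k$ crossing edges that were intact just before the call.*

*Proof* Let $v$ be killed, and let $\{v,w\}$ be such an edge, in direction $j$. By Lemma 3, $v$ violates every member of the lineage. In particular it violates $H_0$, so $w$ satisfies $H_0$. As $w$ is alive, Lemma 3, applied to each prefix of the lineage, shows that $w$ satisfies every member.

The two points differ only in coordinate $j$. Hence every member contains $x_j$, and Lemma 5 gives $x_j\in P\cup\{x\}$. There are at most $k$ such directions. ∎

A heavy call kills few points. This is the only place where regularity is used.

**Lemma 7** *In a regular derivation, a heavy call kills at most $2A^{k+1}L^{n-k-1}$ points of $V$.*

*Proof* Choose $y_1,\dots,y_k\in P$, ordered as in Definition 2, with supports $T_1,\dots,T_k$. The coefficients of the $T_i$ on the $y_j$ form a triangular matrix with diagonal entries $\pm1$. This matrix has an integer inverse, and the linear parts of the $T_i$ are independent.

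Suppose that $f_k$ were a rational combination of these linear parts. Comparing coefficients on $y_1,\dots,y_k$ shows that the multipliers are integer combinations of the coefficients of $f_k$ on these variables. Let $x_\ell$ be the variable for which the call is made. Since $x_\ell\notin P$, all these coefficients are divisible by $q_\ell$. Then so are the multipliers, and so is $a_\ell$, a contradiction.

We thus have $k+1$ independent forms. Each $T_i$ is added in the lineage, so by Lemma 3 it takes at most $A$ values on the killed points of $V$. The form $f_k$ takes at most $2A$ values there. Lemma 1(a) gives the bound. ∎

### 5.3 Counting edges

It remains to show that the slab has noticeably more than $k$ crossing edges per point.

**Lemma 8** *For $C(f_k,N)$ with $N\ge2^{n+2}n^4A^2$, we have*

$$|E|-k|V|\ \ge\ \frac{L^{n-1}}{2^{n+1}n}\ .$$

*Proof* Put $c=c(0)$ and $\Delta=n^2AL^{n-2}$. By Lemma 1(b) and the assumption on $N$, we have $\Delta\le c/(16n)$.

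We first show that $|c(t)-c|\le\Delta$ whenever $|t|\le A$. Since the coefficients are coprime, there is an integer vector $g$ with $f_k(g)=t$. Subtracting multiples of the vectors $a_1e_j-a_je_1$, we may assume that $0\le g_j<A$ for $j\ge2$. Then $|g_1|\le nA$.

Translation by $g$ maps the integer points of level $0$ bijectively to those of level $t$. A point of $B$ leaves the box under translation by $g$ only if, for some $j$, its $j$-th coordinate is one of at most $nA$ values. By Lemma 1(a), this happens for at most $\Delta$ points of any one level. The same holds for $-g$, which proves the estimate.

The slab consists of $2A$ levels, so $|V|\le2A(c+\Delta)$. Every $v\in B$ with $-a_j<f_k(v)\le0$ and $v_j<N$ begins a crossing edge in direction $j$. Each of these $a_j$ levels contains at least $c-\Delta-L^{n-2}\ge c-2\Delta$ such points. By (3),

$$
\begin{aligned}
|E|-k|V| &\ge 2A\left[\left(k+\tfrac14\right)(c-2\Delta)-k(c+\Delta)\right]\\
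&\ge 2A\left[\tfrac c4-2n\Delta\right]\ \ge\ \frac{Ac}{4}\ .
\end{aligned}
$$

Lemma 1(b) finishes the proof. ∎

The final count is a form of the perimeter argument from bootstrap percolation; see, for example, [2].

**Theorem 2 (Strong Lower Bound)** *Let $n=2k+1$ and $N\ge2^{n+2}n^4A^2$. Every regular refutation of $C(f_k,N)$ has length at least*

$$\frac{(2N+1)^k}{2^{n+2}\,n^2A^{k+1}}\ .$$

*Proof* By Lemma 4, every crossing edge ceases to be intact. Charge the edge to an endpoint that is killed at that moment. Each point is killed at most once. A point killed by a light call receives at most $k$ charges, by Lemma 6, and any point receives at most $n$.

If there are $h$ heavy calls, Lemma 7 therefore gives

$$|E|\ \le\ k|V|+h\cdot n\cdot2A^{k+1}L^{n-k-1}\ .$$

Together with Lemma 8, this is the stated bound on $h$. ∎

**Corollary 1** *There are bounded problems of size $s$ in unary, containing two inequalities whose sum is $1\le0$, for which every regular refutation has length $s^{\Omega(\log s/\log\log s)}$.*

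*Proof* Take $C(f_k,N)$ with $N=A^4$. Since $A\ge n\,(n+1)!$ and $n\ge3$, we have $A^2\ge2^{n+2}n^4$. Theorem 2 thus applies, and gives a length of at least $A^{3k-3}$.

The unary size is $s=\Theta(nA^4)$. By Chebyshev's estimates for primes, $\log A=\Theta(n\log n)$. Hence $k=\Theta(\log s/\log\log s)$ and $A^{3k-3}=s^{\Omega(k)}$. ∎

These problems are trivial for Simplex, and for any procedure that gets to add the two main inequalities without rounding. IntSat [16], for example, resolves with unrounded reasons and gives up the guarantee that the resolvent explains the conflict. Our bounds measure the cost of obtaining that guarantee through $\mathsf{tight}$.

## 6 Pseudo-Boolean Problems

Theorem 2 needs large domains. For 0-1 variables we obtain exponential bounds under either of two other restrictions.

### 6.1 Dividing both premises

A *divided form* of an inequality is obtained by adding nonnegative integer multiples of bounds $-z\le0$ and $z-1\le0$, and then dividing by some $d\ge2$.

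The conflict analysis published for RoundingSat [9] weakens both the reason and the conflicting inequality, and divides each by its coefficient on the resolved variable. If no input coefficient is $\pm1$, it therefore uses the input only through divided forms.

**Theorem 3 (Division)** *Let $m$ be even and*

$$f=2(x_1+\dots+x_m)+3(y_1+\dots+y_m)-5m/2\ .$$

*Any set of divided forms of $f\le0$ and $1-f\le0$ that has no 0-1 solution has at least $\binom{m}{m/2}$ members.*

*Proof* Consider the $\binom m{m/2}^2$ points with $m/2$ ones in each group of variables. They have $f=0$, so they satisfy all divided forms of the first inequality. They violate the second by exactly $1$. Such a point therefore violates a divided form of the second only if every added bound holds at it with equality.

The divisor $d$ cannot divide both $2$ and $3$. Hence a bound has been added for every variable of at least one group, and the point is determined on this group. Each divided form thus excludes at most $\binom m{m/2}$ of the points. ∎

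The bound holds however the divided forms are later combined.

### 6.2 Arbitrary learning rules

An inequality is *propagating* under a partial 0-1 assignment if assigning one more variable can make it false. We call a procedure *watchful* if it obeys three rules.

1. It extends its partial assignment one variable at a time, and never while an input inequality is false. It may retract assignments freely.
2. An input inequality other than a bound becomes available as a premise only after it has been false or propagating under the current assignment.
3. Each derived inequality follows, over $\{0,1\}$, from at most two available or previously derived inequalities.

The first rule is part of the usual models of SAT solvers. The third permits rounding, saturation [5], and the stronger cuts of [15].

We use a theorem of Filmus, Hrubeš and Lauria [10], extending Pudlák [18]: there are unsatisfiable CNF formulas of size $s$ for which deriving a contradiction from the inequalities of their clauses takes $2^{s^{\Omega(1)}}$ inferences, even if any linear consequence over $\{0,1\}$ of two earlier inequalities may be inferred. The rest is a simple observation, related to propagation redundancy in constraint programming [6]: a useful inequality can stay invisible to the search.

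**Theorem 4 (Watchful Procedures)** *There are rationally infeasible 0-1 problems of size $s$, with all variable coefficients in $\{0,\pm1\}$, on which every watchful procedure needs $2^{s^{\Omega(1)}}$ inferences to derive a contradiction.*

*Proof* Let $F$ be such a formula, with $m$ variables, and take three disjoint copies of it. For each variable introduce a pair $z,z'$, representing its two literals, with $z+z'\ge1$ and $z+z'\le1$. For each clause, require that the variables representing its literals sum to at least $1$. Finally, add the inequality $K$ stating that the sum of all $6m$ variables is at least $3m+1$. Adding $K$ to the inequalities $z+z'\le1$ gives a contradiction.

Consider a partial assignment under which no input inequality is false. No pair contains two zeros. Moreover, in each copy some pair contains no zero. Otherwise the zeros would define a truth assignment, and the inequality of a clause that it falsifies would be false. So at least $3m+3$ variables are not assigned zero.

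After one further assignment, at least $3m+2$ such variables remain. Thus $K$ is never false or propagating, and never becomes available.

Now substitute $1-z$ for $z'$ and identify the three copies. Any derivation that avoids $K$ becomes a derivation from $F$, with at most two premises per inference. The bound follows from [10]. ∎

In particular, no watchful procedure polynomially simulates cutting planes, or even nonnegative linear combination alone.

## 7 Conclusion

We showed that tight inequalities, which make every integer conflict explainable, can prevent the search from finding the simplest linear contradictions. The Simplex check proposed in [14] therefore adds real power to the calculus for bounded problems. No strategy can replace it at polynomial cost, and no regular strategy can replace it even at pseudo-polynomial cost.

Two cases remain open. For derivations that are not regular we have only the bound of Theorem 1, and we do not know whether Theorem 2 extends to them. We also have no lower bound for the unrestricted calculus on rationally infeasible 0-1 problems, since it need not be watchful and does not round the conflicting inequality.
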